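# Playing games against a chaotic nature: threshold policies for overcompensating resources

Claude

*Autonomous unpublished manuscript*

## Abstract

Ermon, Conrad, Gomes and Selman showed that a renewable resource with a fixed harvesting cost is best managed, in the worst case, by an $(S-s)$ policy when reproduction is concave and nondecreasing. We ask what happens when reproduction is only concave, so that a large stock can crash and rebound. We prove that a single harvest target always suffices, and that $(S-s)$ policies are always optimal if and only if nature can prevent the stock from rebounding.

For the logistic map we also count the intervals of stock levels on which one should harvest. Without uncertainty, their largest possible number grows with the horizon at an exponential rate equal to the topological entropy. Any interval of adversarial uncertainty makes the growth polynomial, and we determine exactly how much uncertainty restores a single threshold.

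## 1 Introduction

When each harvest of a renewable resource carries a fixed cost, a natural rule is to wait until the stock exceeds a threshold $s$ and then cut it down to a target $S$. Such rules come from inventory control, where their optimality was proved by Scarf [11] and, under different hypotheses, by Veinott [13]. Jaquette [3] and Reed [9] carried them over to random populations. Ermon, Conrad, Gomes and Selman [2] proved their optimality in a *game against nature*, where an adversary chooses the environment.

The theorem of [2] assumes that more parents never produce a smaller stock. Under this assumption nature has nothing to decide, since the lowest possible growth is always its best move. The assumption excludes *overcompensation*, where crowding reduces the next generation and may cause cycles or chaos [5]. With overcompensation, the manager may do better to let a large stock crash and harvest the rebound. Nature may then do better to grant a good year, which softens the crash and weakens the rebound.

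In this paper we ask for which concave reproduction functions $(S-s)$ policies remain optimal, and how complicated the optimal policy is otherwise. To our knowledge neither question has been studied. We obtain the following answers.

- In each period, all harvests can share one target (Theorem 1).
- $(S-s)$ policies are optimal for all admissible economic data exactly when, from every level above the worst-case equilibrium, nature can keep the unharvested stock from ever exceeding that level (Theorem 2).
- For the deterministic logistic map with entropy $h$, the largest number of harvest intervals at horizon $N$ is $\exp((h+o(1))N)$ (Theorem 3).
- If nature picks the growth rate from an interval of length $\eta>0$, this number is $O(N^3/\eta)$, and the exponent of $\eta$ is sharp (Theorem 4).

Our case study makes the criterion explicit. For example, an $(S-s)$ policy is always optimal when nature picks the logistic growth rate from $[27/8,4]$, although this is false for every fixed rate in that interval.

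The $K$-concavity argument of [2] relies on monotone value functions, which we no longer have. We start instead from Veinott's method of comparing one-period profits [13]. Nature's role resembles that of a controller of chaos [8], and our criterion is related to the safe sets studied by Das and Yorke [1]. Those works do not consider harvesting with a fixed cost.

## 2 MDP Formulation

The stock lies in $[0,m]$. In each period the manager observes the stock $x$ and leaves an escapement $z\in[0,x]$. Nature then chooses $w$ in a compact interval $W$, possibly a single point, and the next stock is $f(z,w)\in[0,m]$. We assume that $f$ is continuous, and concave in $z$. We do not assume monotonicity.

The possible next stocks form an interval $I(z)=f(z,W)$, whose lower end $\underline f(z)$ is a concave function of $z$. The *worst-case equilibrium* is
$$x^*=\max\{x:\underline f(x)\ge x\}.$$
Thus $\underline f(x)\ge x$ on $[0,x^*]$, $\underline f(x^*)=x^*$, and $\underline f(x)<x$ for $x>x^*$.

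### 2.1 Resource Economics

We use the economic model of [2], with price $p$, nonincreasing marginal cost $g$, fixed cost $K>0$ and discount factor $\alpha=1/(1+\delta)\in(0,1)$. Harvesting from $x$ down to $z<x$ earns $R(x)-R(z)-K$, where $R(x)=\int_0^x(p-g)$. The manager maximizes the worst-case discounted earnings over $N$ periods.

We call the economic data *admissible* if $g\le p$ and
$$\alpha\tau<(1-\alpha)K,\qquad\text{where }\tau=\int_0^m\bigl(g(t)-g(m)\bigr)\,dt. \tag{1}$$
Then $R$ is convex and nondecreasing. Inequality (1) is condition (8) of [2], and it holds for all $K$ and $\alpha$ when $R(x)=x$.

The condition $g\le p$ is not imposed in [2], but it loses nothing in their monotone setting. There, harvesting below the zero profit level never helps, so $g$ may be replaced by $\min(g,p)$.

## 3 Main Results

### 3.1 Minimax Dynamic Programming

Let $C_n$ be the optimal value with $n$ periods left. Then $C_0=0$ and
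$$
\begin{aligned}
Q_n(z)&=\alpha\min_{y\in I(z)}C_{n-1}(y),\qquad P_n=Q_n-R,\\
C_n(x)&=\max\Bigl\{Q_n(x),\;R(x)-K+\max_{z\le x}P_n(z)\Bigr\}.
\end{aligned}\tag{2}
$$
The *harvest set* $H_n$ is the closed set where the second term attains the maximum. A nonstationary $(S-s)$ policy harvests exactly when $x>s_n$, and always down to the same level $S_n$. We write
$$U_n=C_n-R,\qquad M_n=\max P_n,\qquad b_n=M_n-K,$$
and from now on $S_n$ is the least maximizer of $P_n$. For $n\ge1$, equation (2) gives
$$U_n\le M_n,\qquad U_n(y')\ge U_n(y)-K\quad\text{for }y\le y'. \tag{3}$$

The functions $C_n$ are nonnegative, continuous in $(x,K)$ and nondecreasing in $n$. Hence $M_n\ge0$, and $M_n$ and $b_n$ are nondecreasing in $n$. Since $\|C_{n+1}-C_n\|_\infty\le\alpha^nR(m)$, there are limits $C_\infty,Q_\infty,b_\infty$, uniformly in $K$, which describe the infinite horizon problem.

For $1\le n\le\infty$, the number $b_n$ is continuous in $K$, is nonnegative at $K=0$, and tends to $-\infty$ as $K\to\infty$. We can therefore give $b_n$ any negative value by choosing $K>0$.

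### 3.2 Preliminaries on Paths and One-Period Profits

**Definition 1.** *A* path *from $x$ is a sequence with $x_0=x$ and $x_{k+1}\in I(x_k)$. The level $x$ is* capped *if some path from $x$ satisfies $x_k\le x$ for all $k$.*

In particular, $x^*$ is capped.

**Lemma 1.** *Let $n\ge1$.*

1. *If $x$ is capped, then $Q_n(x)\le\alpha(R(x)+b_n)^+$.*
2. *From every $x$ there is a path with $Q_n(x)\ge\alpha^kC_{n-k}(x_k)$ for $1\le k\le n$.*

*Proof.* By (2), $C_j\le\max\{Q_j,R+b_j\}$. Along a path with $x_k\le x$, induction on $j$ therefore gives $C_j(x_{n-j})\le(R(x)+b_n)^+$ for $0\le j<n$. This proves part 1. For part 2, follow nature's minimizers in (2) and use $C_j\ge Q_j$. $\square$

The one-period profit of the escapement $z$ is $\phi(z)=\alpha R(\underline f(z))-R(z)$. It need not be unimodal, but it is close enough for our purposes.

**Lemma 2.** *There is $z^*\in[0,x^*]$ such that $\phi$ is nonincreasing on $[z^*,m]$, and*
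$$\underline f(x)\ge\underline f(z),\qquad \phi(x)\ge\phi(z)-\alpha\tau\qquad\text{for } z\le x\le z^*.$$

*Proof.* Let $\rho=p-g(m)\ge0$. The function $D(y)=\rho y-R(y)$ is nondecreasing from $0$ to $\tau$. The function $\psi=\alpha\rho\underline f-R$ is concave, and $\phi=\psi-\alpha D\circ\underline f$. Let $z^*$ be the least maximizer of $\psi$ on $[0,x^*]$. On $[0,z^*]$ the function $\psi$ is strictly increasing, hence so is $\underline f$, and the displayed inequalities follow.

Let $z^*\le z<z'\le x^*$. If $\underline f(z')\ge\underline f(z)$, then $\phi(z')\le\phi(z)$ because $\psi(z')\le\psi(z)$ and $D$ is nondecreasing. Otherwise the same inequality holds because $R$ is nondecreasing.

On $[x^*,m]$, the function $\underline f(z)-z$ is nonpositive and nonincreasing. For $x^*\le z<z'$, monotonicity and convexity of $R$ give
$$R(\underline f(z'))-R(\underline f(z))\le R(\underline f(z)+z'-z)-R(\underline f(z))\le R(z')-R(z).$$
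So again $\phi(z')\le\phi(z)$. $\square$

### 3.3 On the Optimality of $(S-s)$ Policies

We first show that the target survives overcompensation. In the language of multi-product inventory theory [4], a $(\sigma,S)$ policy is optimal.

**Theorem 1.** *For admissible data and $n\ge1$ we have $H_n\subseteq(S_n,m]$, so it is optimal to harvest down to $S_n$ from every $x\in H_n$. For $x\ge z^*$,*
$$C_n(x)=\max\{Q_n(x),R(x)+b_n\},\qquad x\in H_n\iff Q_n(x)\le R(x)+b_n. \tag{4}$$
*If $n\ge2$, then also $H_n\subseteq(z^*,m]$.*

*Proof.* We use induction on $n$. For $n=1$ we have $P_1=-R$ and $S_1=0$, and the claims are immediate. Let $n\ge2$.

Suppose $z\le x\le z^*$. Every $y\in I(x)$ satisfies $y\ge\underline f(x)\ge\underline f(z)$. By (3), Lemma 2 and (1),
$$P_n(x)\ge\phi(x)+\alpha U_{n-1}(\underline f(z))-\alpha K\ge P_n(z)-\alpha\tau-\alpha K>P_n(z)-K.$$
Thus $H_n\subseteq(z^*,m]$. If $S_n\le z^*$, all the claims follow.

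Suppose $S_n>z^*$. Then $M_n>P_n(0)\ge0$, and $M_n=P_n(S_n)\le\phi(S_n)+\alpha M_{n-1}$ by (3). For $x\in[z^*,S_n]$ we obtain
$$\phi(x)\ge\phi(S_n)\ge M_n-\alpha M_{n-1}>0.$$
This forces $\underline f(x)>x$, so $I(x)\subseteq[z^*,m]$. By induction $U_{n-1}\ge b_{n-1}$ on that interval, and hence
$$P_n(x)\ge\phi(x)+\alpha(M_{n-1}-K)\ge M_n-\alpha K>b_n.$$
So $x\notin H_n$, and (4) holds on $[z^*,S_n]$. For $x\ge S_n$, (4) is just (2). $\square$

For $x\ge z^*$, we say that harvesting is *forced* if $Q_n(x)<R(x)+b_n$, and that waiting is *forced* if $Q_n(x)>R(x)+b_n$. Every optimal $n$-period policy begins with the forced action.

We can now identify the condition that replaces monotonicity.

**Theorem 2.** *The following are equivalent.*

- (a) *Every $x>x^*$ is capped.*
- (b) *For all admissible data and every finite horizon, a nonstationary $(S-s)$ policy is optimal.*
- (c) *For $R(x)=x$, all $K$ and $\alpha$, and every finite horizon, such a policy is optimal.*

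*Proof.* Clearly (b) implies (c).

**(a) implies (b).** By Lemma 1 and (4),
$$C_n=(R+b_n)^+\quad\text{on }[x^*,m]. \tag{5}$$
On this interval, therefore, $C_n$ is nondecreasing, $U_n$ is nonincreasing, and $x\in H_n$ exactly when $R(x)+b_n\ge0$.

We show by induction that $P_n$ is nonincreasing on $[z^*,x^*]$ and that $U_n$ is nonincreasing on $[z^*,m]$, starting from $U_0=-R$. Let $z^*\le z<z'\le x^*$, and let $y=f(z,w)$ attain the minimum in $Q_n(z)$. Note that $y\ge\underline f(z)\ge z^*$. There are three cases.

- If $y\in I(z')$, then $Q_n(z')\le Q_n(z)$.
- If $y$ lies above $I(z')$, put $y'=f(z',w)<y$. By concavity, $f(\cdot,w)$ decreases beyond $z'$, so $y'\ge f(x^*,w)\ge x^*$. Since $C_{n-1}$ is nondecreasing on $[x^*,m]$, again $Q_n(z')\le Q_n(z)$.
- If $y$ lies below $I(z')$, put $y'=\underline f(z')$. The induction hypothesis gives $C_{n-1}(y')-C_{n-1}(y)\le R(y')-R(y)\le R(y')-R(\underline f(z))$. Hence $P_n(z')-P_n(z)\le\phi(z')-\phi(z)\le0$.

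In every case $P_n(z')\le P_n(z)$. So $U_n=\max\{P_n,b_n\}$ is nonincreasing on $[z^*,x^*]$, and (5) completes the induction.

Within each of $[z^*,x^*]$ and $[x^*,m]$, membership in $H_n$ is now preserved when $x$ increases. By Theorem 1, for $n\ge2$ the set $H_n$ is empty or has the form $[s_n,m]$. The same is true of $H_1=\{R\ge K\}$. By continuity, waiting is also optimal at $s_n$. This proves (b).

**(c) implies (a).** Suppose $x>x^*$ is not capped. Then $x^*>0$, since otherwise the path that follows $\underline f$ is nonincreasing. By compactness of $W^{\mathbb N}$, there are $T$ and $\varepsilon>0$ such that every path from $x$ exceeds $x+\varepsilon$ within $T$ steps.

Let $R$ be the identity. Choose $\alpha<1$ with
$$\alpha^T(x+\varepsilon-x^*/2)>x-x^*/2,$$
and then choose $K$ with $b_\infty=-x^*/2$. For large $N$ we have $x^*+b_N>0$, so harvesting is forced at $x^*$ by Lemma 1. Also, by Lemma 1 and (4), for large $N$
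$$Q_N(x)\ge\alpha^T(x+\varepsilon+b_{N-T})>x+b_N.$$
Thus waiting is forced at the larger stock $x$, and no $(S-s)$ policy is optimal. $\square$

If $\underline f$ is nondecreasing, following it caps every $x>x^*$. Theorem 2 therefore contains the policy theorem of [2]. Without uncertainty, the criterion involves only two steps.

**Corollary 1.** *If $W$ is a single point, the conditions of Theorem 2 hold if and only if $f(f(x))\le x$ for all $x\ge x^*$.*

*Proof.* Necessity is clear. For sufficiency, suppose $x_k$ is the first term of the orbit of $x>x^*$ that exceeds $x$. Then $x_{k-1}<x^*$. Let $x_j$ be the last term before $x_{k-1}$ with $x_j\ge x^*$. We have $f(x_j)\le x_{k-1}<f(x^*)$, because $f(y)\ge y$ below $x^*$. So $x_{k-1}=f(t)$ for some $t\in[x^*,x_j]$, and $x_k=f(f(t))\le t\le x$, a contradiction. $\square$

## 4 Entropy and Complexity

The fast algorithm of [2] finds a single threshold by bisection. We now ask how many thresholds there can be. From here on we use the logistic model
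$$f(z,w)=f_w(z)=wz(1-z),\qquad m=1,\qquad W=[a,r],\qquad 0<a\le r\le4.$$
In this section $R(x)=x$ and $N\ge2$. Let $J_N$ be the number of connected components of $H_N$, and let $J_N^*$ be its supremum over $K$ and $\alpha$. By Theorem 1 and continuity, the left endpoint of each component solves
$$Q_N(x)=x+b_N. \tag{6}$$
Theorem 1 also shows that $C_n(x)$ always equals $Q_n(x)$ or $x+b_n$.

Let $h(r)$ be the topological entropy of $f_r$, so that $h(4)=\log2$. We use three known facts. The first two can also be found in [10, Chapter 4].

**(F1)** If $f_r^k$ has $\ell_k$ maximal intervals of monotonicity, then $\frac1k\log\ell_k\to h(r)$ [7].

**(F2)** The entropy of continuous interval maps is lower semicontinuous in the uniform norm. If such a map $F$ has entropy greater than $\theta>0$, then for some $l$ there are at least $e^{\theta l}$ disjoint closed intervals, each mapped by $F^l$ over all of them [6]. Consequently $F^n$ has at least $e^{\theta n}$ fixed points whenever $l$ divides $n$.

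**(F3)** A composition $F$ of logistic maps has negative Schwarzian derivative [12]. Equivalently, $|F'|^{-1/2}$ is strictly convex on each interval without critical points. By Rolle's theorem, $F$ agrees with any affine function at no more than three points of such an interval.

### 4.1 A Deterministic Stock

**Theorem 3.** *If $a=r$, then*
$$\lim_{N\to\infty}\frac1N\log J_N^*=h(r).$$
*For each fixed discount rate $\delta$, moreover, $\liminf_N\frac1N\log\sup_KJ_N\ge h(r)-\log(1+\delta)$.*

*Proof.* **Upper bound.** Unrolling (2) shows that $Q_N(x)$ is either $0$ or $\alpha^k(f_r^k(x)+b_{N-k})$ for some $1\le k<N$. By (F3), equation (6) has at most $1+4\sum_{k<N}\ell_k$ solutions. Now apply (F1).

**Lower bound.** For $K<1$ we have $1\in H_N$, so we may assume $h(r)>0$. Fix $\alpha$ and $0<\theta<h(r)$, and let $v=r/4$ be the maximum of $f_r$. By (F2), there is $v'<v$ such that $F=\min(f_r,v')$ has entropy greater than $\theta$. Take $l$ as in (F2), and let $n$ be the largest multiple of $l$ with $n<N$.

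The map $F$ has at least $e^{\theta n}/n$ periodic orbits of period dividing $n$. Discard $\{0\}$, $\{x^*\}$ and any orbit through $v'$. The rest are orbits of $f_r$, and we call their largest points *peaks*. Each peak is capped, is fixed by $f_r^n$, and lies in $(x^*,v')$. Put
$$d=\frac{v-v'}{2N},\qquad\gamma=\alpha^Nd.$$
Some window $Y=(y,y+\gamma]$ with $0<x^*\le y<v'$ contains at least a fraction $\gamma/2$ of the peaks. Choose $K$ so that $b_N=-y$. By Lemma 1, harvesting is forced at every peak in $Y$.

After the first period the stock is at most $v$, so
$$K-y=M_N\le(N-1)(v-K)^+.$$
Since $y<v$, this implies $K<v$, and then $v-y\le N(v-K)$. Hence $v-K>2d$.

Suppose that $x\in Y$ and that every path from $x$ reaches $[v-d,v]$ at some time $1\le k\le n$. Since $C_j(t)\ge t-K$ for $j\ge1$, Lemma 1 gives
$$Q_N(x)\ge\alpha^N(v-d-K)>\gamma\ge x+b_N, \tag{7}$$
so waiting is forced at $x$. This applies to every critical point of $f_r^n$ in $Y$, because its orbit reaches $v$ within $n$ steps.

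By (F3), each component of $H_N$ therefore contains at most three of the peaks in $Y$. Thus
$$J_N\ge\frac\gamma6\Bigl(\frac{e^{\theta n}}n-3\Bigr). \tag{8}$$
The exponential rate of the right side is $\theta+\log\alpha$. Letting $\theta\to h(r)$ proves the second claim, and letting $\alpha\to1$ proves the first. $\square$

The lower bound uses only forced actions, so it cannot be avoided by breaking ties differently.

### 4.2 An Uncertain Stock

**Theorem 4.** *There is an absolute constant $c$ such that, whenever $\eta=r-a>0$,*
$$J_N^*\le cN^3/\eta.$$
*The exponent of $\eta$ is sharp: for $r=4$ and $\eta=2^{-N}N^{-2}$, we have $J_N^*=\eta^{-1+o(1)}$ as $N\to\infty$.*

*Proof.* Write $L=N/\eta$, and note that $L\ge1/2$. All implied constants are absolute. We first bound the number of monotone pieces of $Q_n$. A monotone piece could still cross a line many times, so we then bound the number of formulas that $Q_N$ can take at solutions of (6).

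**Step 1.** *For $1\le n\le N$ there is a partition $\mathcal A_n$ of $[0,1]$ into $O(L)$ closed intervals, on each of which both $Q_n$ and $C_n$ are monotone.*

For $n=1$ take the single interval $[0,1]$. In general $Q_n(x)=q_n(u)$, where $u=x(1-x)$ and
$$q_n(u)=\alpha\min_{[au,\,ru]}C_{n-1}.$$
Induction in (2) shows that $q_n$ and $C_n$ are nondecreasing on $[0,4^{-n}]$.

Since $\log(r/a)\ge\eta/4$, we can divide $[4^{-N},1/4]$ into $O(L)$ blocks $[u_0,u_1]$ with $au_1\le ru_0$. For $u$ in such a block, split $[au,ru]$ at $ru_0$. The minimum over $[au,ru_0]$ is nondecreasing in $u$, and the minimum over $[ru_0,ru]$ is nonincreasing. So $q_n$ has at most two monotone pieces per block, and $Q_n$ has $O(L)$ in all. (A similar thickening observation is made for safe sets in [1].)

Cut also at $z^*$. To its left, $C_n=Q_n$ for $n\ge2$. To its right, (4) shows that one more cut per piece makes $C_n$ monotone.

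**Step 2.** *For $2\le n\le N$ there is a partition $\mathcal B_n$ into $O(L)$ closed intervals, with $1/2$ as an endpoint, such that on each $B\in\mathcal B_n$ either $Q_n$ is constant, or*
$$Q_n=\alpha\,C_{n-1}\circ f_w\quad\text{and}\quad f_w(B)\subseteq A' \tag{9}$$
*for a fixed $w\in\{a,r\}$ and a fixed $A'\in\mathcal A_{n-1}$.*

Cut at $1/2$ and at the preimages under $f_a$ and $f_r$ of the endpoints of $\mathcal A_{n-1}$. On each resulting interval, $au$ stays in one member $A'$ of $\mathcal A_{n-1}$, and $ru$ stays in one member $A''$. If $A'=A''$, the minimum is always attained at the same end of $[au,ru]$. Otherwise
$$q_n(u)=\alpha\min\{C_{n-1}(au),\ \kappa,\ C_{n-1}(ru)\},$$
where $\kappa$ is the minimum of $C_{n-1}$ on $[\max A',\min A'']$.

The first term can be dropped if $C_{n-1}$ is nonincreasing on $A'$. The last can be dropped if $C_{n-1}$ is nondecreasing on $A''$. The terms that remain are respectively nondecreasing, constant and nonincreasing, so their pairwise differences are monotone. After at most three further cuts, one term is the minimum throughout each piece.

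**Step 3.** *Equation (6) has $O(N^2L)$ solutions.*

Let $E_n$ be the set of endpoints of $\mathcal A_n$ and $\mathcal B_n$, and put
$$Z=\{0\}\cup\{\alpha^{N-n}Q_n(\xi):2\le n\le N,\ \xi\in E_n\}.$$
Then $|Z|=O(NL)$. Fix a component $\Delta$ of $\mathbb R\setminus Z$. For $A\in\mathcal A_n$ let
$$A^\Delta=\{x\in A:\alpha^{N-n}Q_n(x)\in\Delta\}.$$
For $n=1$ this set is empty, since $Q_1=0$. For $n\ge2$ it is an interval that avoids $E_n$. If it is nonempty, it lies in a single $B\in\mathcal B_n$, and $Q_n$ is not constant on $B$ by the definition of $Z$. Through (9), the pair $(A,\Delta)$ thus determines a side of $1/2$, a rate $w$, and a successor $A'\in\mathcal A_{n-1}$.

Start from $A\in\mathcal A_N$ and take successors for as long as they are defined. This produces a sequence of sides and a sequence of rates $w_1,w_2,\dots$ that depend only on $(A,\Delta)$. Let $F_k=f_{w_k}\circ\dots\circ f_{w_1}$.

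For $x\in A^\Delta$ we have $Q_N(x)=\alpha C_{N-1}(F_1(x))$. At the point $F_1(x)$, the value of $C_{N-1}$ is either $F_1(x)+b_{N-1}$ or $Q_{N-1}(F_1(x))$. In the latter case $F_1(x)\in(A')^\Delta$, and we repeat the argument. It follows that for some $1\le k<N$,
$$Q_N(x)=\alpha^k(F_k(x)+b_{N-k}),$$
with $x,F_1(x),\dots,F_{k-1}(x)$ strictly on the prescribed sides of $1/2$. For each $k$, these side conditions define an interval on which $F_k$ has no critical point. By (F3), the set $A^\Delta$ contains at most $3N$ solutions of (6).

Finally, cut $[0,1]$ at the endpoints of $\mathcal A_N$ and at the points where $x+b_N\in Z$. There are $O(NL)$ cuts. Between consecutive cuts, all solutions of (6) belong to a single set $A^\Delta$. This gives $O(N^2L)$ solutions and proves the upper bound.

**Sharpness.** Let $r=4$ and $\eta=2^{-N}N^{-2}$. Take the peaks, the window $Y$ and the number $d$ constructed for $f_4$ in Theorem 3. Choose $K$ so that $b_N=-y$ in the uncertain model. The peaks remain capped, since nature may always play $4$, and the bound $1-K>2d$ is unchanged. We check that (7) still applies at the critical points of $f_4^n$.

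In the coordinate $\vartheta(x)=\arcsin\sqrt x$, the map $f_4$ is $2$-Lipschitz, and $d\vartheta/d\log x=\frac12\sqrt{x/(1-x)}$. For large $N$, a step of a path that ends below $1-d$ therefore differs from the corresponding step of $f_4$ by at most $\eta/\sqrt d$ in this coordinate. If $f_4^k(x)=1$ with $k\le n$, and some path from $x$ stayed below $1-d$ at times $1,\dots,k$, we would have
$$\sqrt d\le\frac\pi2-\vartheta(x_k)\le\frac{2^N\eta}{\sqrt d}.$$
This says $d\le N^{-2}$, which is false for large $N$. So (8) holds. Letting $\theta\to\log2$ and $\alpha\to1$ gives $J_N^*\ge2^{(1-o(1))N}=\eta^{-1+o(1)}$. $\square$

## 5 Case Study: the Logistic Stock

### 5.1 How Much Uncertainty Restores a Threshold

**Theorem 5.** *The logistic model with $W=[a,r]$ satisfies the conditions of Theorem 2 if and only if either $r\le3$, or $r>3$ and*
$$a\le a^*(r):=\frac{3(1+\beta)^2}{1+2\beta},\qquad\text{where }\beta=\sqrt{1-3/r}.$$

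*Proof.* Note that $a^*(r)\ge3$. If $a\le2$, then $f_a$ is increasing on $[0,x^*]$ and maps $[0,x]$ into itself for every $x\ge x^*$, so these levels are capped. Assume $a>2$, and consider the condition
$$f_a(f_r(x))\le x\qquad\text{for all }x\in[1-1/r,\,1]. \tag{10}$$
With $t=1-x$, it reads $a\chi(t)\le1$ on $[0,1/r]$, where
$$\chi(t)=rt(1-rt+rt^2),\qquad\chi'(t)=r(1-2rt+3rt^2).$$
If $r\le3$, then $\chi$ is increasing and $a\chi(1/r)=a/r\le1$. If $r>3$, the maximum of $\chi$ on $[0,1/r]$ is attained at $t=(1-\beta)/3$ and equals $1/a^*(r)$. So (10) is equivalent to the condition in the statement.

Assume (10), and let $x>x^*=1-1/a$. If $x\le1-1/r$, nature holds the stock at $x$ by playing $w=1/(1-x)$. Otherwise put $y=f_r(x)<x$.

- If $y\ge1/2$, every $z\in[y,x]$ has $f_a(z)\le f_a(y)\le x$ and $f_r(z)\ge y$. So $I(z)$ meets $[y,x]$, and nature can stay in $[y,x]$ forever.
- If $y<1/2$, some $x'\in[1-1/r,x)$ has $f_r(x')=1/2$. Then (10) gives $\max f_a\le x'<x$, and nature can play $a$ forever.

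In each case $x$ is capped.

Conversely, let $r>3$ and $a>a^*(r)$. Then (10) fails at $x=(2+\beta)/3>x^*$. Using $\beta\le1/2$ and $(1+\beta)(2+\beta)\ge\frac95(1+2\beta)$, we get
$$f_r(x)=\frac{2+\beta}{3(1+\beta)}\ge\frac59,\qquad f_a(x)>\frac{(1-\beta^2)(1+\beta)(2+\beta)}{3(1+2\beta)}\ge\frac9{20}>\frac49.$$
So $f_r(x)$ is the point of $I(x)$ farthest from $1/2$. Every path from $x$ therefore has $x_2\ge f_a(f_r(x))>x$, and $x$ is not capped. $\square$

For $r>3$ we have $a^*(r)=3+3\beta^2/(1+2\beta)<3/(1-\beta^2)=r$. Without uncertainty, the boundary is thus $r=3$, the first period doubling. At the other extreme, $a^*(4)=27/8$, which gives the example in the introduction.

### 5.2 The Loss from Using a Threshold

When the criterion fails, a threshold rule can be arbitrarily bad in relative terms. The next result applies, for instance, at the discount rate of 5% used in [2].

**Proposition 1.** *Let $a=r=4$, $R(x)=x$ and $0<\delta<1$. There is a fixed cost for which every optimal stationary policy of the infinite horizon problem alternates between harvesting and waiting infinitely often as the stock level varies. For this cost, no stationary $(S-s)$ policy guarantees a fixed positive fraction of the optimal value from all initial stocks.*

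*Proof.* Lemma 1 and the formula for $C_n$ in (4) pass to the limit $n=\infty$. Let $y=\sin^2(5\pi/12)$ and choose $K$ with $b_\infty=-y$. For $k\ge2$ put
$$\xi_k=\sin^2\frac{\pi(5+2^{-k})}{12},\qquad\text{so that}\qquad f_4^j(\xi_k)=\sin^2\frac{\pi(5\cdot2^j+2^{j-k})}{12}.$$
The points $\xi_k$ decrease to $y$, with $0<\xi_k-y\le2^{-k}$. Modulo $12$, the numbers $5\cdot2^j$ for $j\ge1$ are $10,8,4,8,4,\dots$. Hence $f_4^j(\xi_k)<y$ for $1\le j<k$.

For odd $k$, the orbit continues from time $k$ as $y,\frac14,\frac34,\frac34,\dots$. So $\xi_k$ is capped, and harvesting is forced there. For even $k$ it continues as $\frac12,1$, so
$$Q_\infty(\xi_k)\ge\alpha^{k+1}(1-y).$$
Since $\alpha>1/2$, waiting is forced at $\xi_k$ for all large even $k$.

Now consider a stationary policy with threshold $s$. If $s>y$, it earns nothing from $\xi_k$ for large odd $k$, although the optimal value is positive. If $s\le y$, it harvests at once from $\xi_k$ and earns at most $\xi_k+b_\infty\le2^{-k}$. For even $k$, this is a vanishing fraction of $\alpha^{k+1}(1-y)$. $\square$

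## 6 Conclusions

For concave reproduction, we have identified the exact condition behind the optimality of $(S-s)$ policies in the game against nature: nature must be able to prevent a rebound. This condition extends the threshold search of [2] to many overcompensating stocks. When it fails, one harvest target still suffices, but the decision of when to harvest can inherit the full entropy of the population dynamics. Adversarial uncertainty reduces that complexity from exponential to polynomial, and enough of it restores a single threshold.

Our exponential and infinite examples use high growth rates and a fixed cost above the revenue from the whole equilibrium stock. They describe marginally profitable boom-and-bust resources rather than long-lived fish such as halibut. We have not determined the best power of $N$ in Theorem 4. Reproduction functions that are not concave, such as the Ricker curve, also remain to be treated.
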